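\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\pr{\mathbb P}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\def\supp{\operatorname{supp}}
\def\qed{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Expansion and Rapid Mixing for Sections of the Cube by Few Hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the graph of basis solutions of a linear program with $n$ bounded variables and $m$ equations with arbitrary real coefficients. The relaxation of the constrained integer partitioning problem is an example with $m=2$. For every fixed $m\ge1$, we prove that the smallest possible edge expansion of this graph, over nondegenerate programs, is $n^{-m}$ up to a power of $\log n$. Without nondegeneracy the expansion is at least $n^{-2m-o(1)}$. Consequently, for fixed $m$, random pivoting mixes in polynomial time on every instance, and basis solutions can be sampled and approximately counted in polynomial time. The lower bounds extend to sections of products of simplices. For transportation polytopes with $k$ sources and $n\ge k$ destinations, they reduce the known mixing bound $n^{O(k^2)}$ to $n^{O(k)}$. For the random partitioning problem with limiting bias density below $\sqrt2-1$, we show that the expansion is bounded away from zero with high probability. The proofs rest on an integral representation for the optimum of a linear program with independent Gumbel costs.
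\end{abstract}

\section{Introduction}

The constrained integer partitioning problem asks for signs $\sigma_j=\pm1$ with prescribed sum $s$ that minimize $|\sum_j\sigma_jX_j|$. Borgs, Chayes, Mertens and Pittel \cite{BCMP} studied it for i.i.d.~weights $X_1,\dots,X_n$, uniform on $\{1,\dots,M\}$, and found a perfect, a hard and a sorted phase. To compare the difficulty of these phases, they turned to the linear relaxation. When $b=|s|/n$ stays below $b_c=\sqrt2-1$, its optimal solutions form, with high probability (w.h.p.), the polytope
\begin{equation}\label{PX}
P(\mathbf X,s)=\Big\{\sigma\in[-1,1]^n:\ \sum_j\sigma_jX_j=0,\quad \sum_j\sigma_j=s\Big\}.
\end{equation}
They counted its vertices, or basis solutions, and estimated the fraction $F_n$ of those whose integer coordinates partition the corresponding weights optimally. They proposed $1/F_n$ as a measure of difficulty, since this is the number of uniformly random basis solutions needed to find such a vertex. They also asked whether their results on the relaxation could be turned into statements about algorithms.

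The basic operation on basis solutions is the simplex pivot. So it is natural to ask whether pivoting can produce a uniformly random basis solution, or whether it can be trapped in one part of the polytope. We answer this question for every choice of the weights, and more generally for every section of the cube by a bounded number of hyperplanes.

We first review related work. The mixing time of a random walk on a polytope is governed by the edge expansion of its graph. Much of the literature concerns $0/1$ polytopes and the conjecture of Mihail and Vazirani; see Kaibel \cite{Kai}, and \cite{LR,CDLS} for random $0/1$ polytopes. Once fractional vertices are allowed, the expansion can be exponentially small. Cardinal and Pournin \cite{CP} showed that this happens already for half-integral polytopes.

Two results are closest to ours. Morris and Sinclair \cite{MS} proved polynomial mixing of the walk on the $0/1$ solutions of a fixed number of knapsack inequalities. Their main tool was a construction of balanced, almost uniform permutations. Building on these ideas, Cryan, Dyer, M\"uller and Stougie \cite{CDMS} proved that a walk on the vertices of a transportation polytope with $k$ sources and $n$ destinations mixes in time $n^{O(k^2)}$. The case $k=2$ is the section of a cube by one hyperplane. We know of no earlier polynomial bound for general sections by two or more hyperplanes.

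In this paper we prove such a bound for any fixed number $m$ of hyperplanes, with no assumption on the signs or sizes of the coefficients. For nondegenerate sections we also find the exact exponent: the worst expansion is $n^{-m+o(1)}$. The lower bound holds for sections of products of simplices as well. It gives mixing time $n^{O(k)}$ for transportation polytopes, and a new proof of polynomial mixing for knapsack solutions, with an exponent linear in the number of constraints. For the random polytope \eqref{PX} we get much more: its expansion is bounded below by a constant in both the perfect and the hard phase.

We use no balanced permutations. Instead we follow the optimal vertex while a random objective function moves along a curve. The costs are chosen so that, given the dual variables, the coordinates follow the tilted product law of \cite{BCMP}. The tilt cancels on the polytope, and this removes all dependence on the constraint matrix.

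Several ingredients have precedents. The link between Gumbel noise and exponential tilts is the logit model \cite{McF}. Barvinok and Samorodnitsky \cite{BS} used logistic costs for counting, and Barvinok and Hartigan \cite{BH} used the fact that the maximum entropy law is constant on the solutions. Our integral for a vertex is of the same kind as the finite-sample density of a regression quantile \cite[Section 3.1]{Koe}. Counting the normal cones met by a randomly shifted curve is a method from the analysis of the shadow simplex algorithm, see Dadush and H\"ahnle \cite{DH}. The passage from congestion to expansion is the flow method of Sinclair \cite{Sin}.

The paper is organized as follows. Section~\ref{sec:results} states the results, and Section~\ref{sec:prelim} collects basic facts and describes the strategy. Section~\ref{sec:int} derives the integral representations, which we use in Section~\ref{sec:exp} to bound the expansion. Section~\ref{sec:neck} gives the matching example. Section~\ref{sec:walk} treats mixing and diameter, and Section~\ref{sec:random} treats the random partitioning problem. We close with open problems in Section~\ref{sec:open}.

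\section{Statement of Main Results}\label{sec:results}

Let $I$ be a set of $N\ge2$ indices, divided into nonempty {\it blocks} $I_1,\dots,I_n$ of size at most $q$, where $2\le q\le N$. Let
\[
\Delta=\Big\{x\in\R^I:\ x\ge0,\quad \sum_{a\in I_i}x_a=1\ \ (1\le i\le n)\Big\}.
\]
For $m\ge0$, a real $m\times N$ matrix $A$ and $\beta\in\R^m$, we consider the polytope
\begin{equation}\label{P}
P=\{x\in\Delta:\ Ax=\beta\}.
\end{equation}
We assume throughout that $P$ is nonempty and that its $n+m$ equations are linearly independent. The second assumption can always be met by deleting rows of $A$. When every block has two elements, $\Delta$ is an $n$-cube, and we call $P$ a {\it section of the $n$-cube by $m$ hyperplanes}. An inequality can be turned into an equation by adding a block of size two for its rescaled slack.

We call $P$ {\it nondegenerate} if every vertex has exactly $n+m$ positive coordinates. This holds for all $\beta$ outside a finite union of hyperplanes. Let $V$ be the vertex set of $P$. For $S\subset V$, let $\partial S$ be the set of edges with exactly one end in $S$. If $|V|\ge2$, the {\it edge expansion} is
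\[
h(P)=\min_{\emptyset\ne S\subsetneq V}\frac{|\partial S|}{\min\{|S|,|V\setminus S|\}}.
\]
Logarithms are natural unless a base is shown. We put
\begin{equation}\label{WL}
W=\binom{nq(q-1)/2}{m},\qquad L=\log(4nq^2).
\end{equation}
For a section of the cube, $W=\binom nm$ and $L=\log(16n)$.

\begin{maintheorem}\label{thm1}
Let $P$ be a polytope \eqref{P} with at least two vertices. If $P$ is nondegenerate, then
\begin{equation}\label{main}
h(P)\ge\frac1{4W(6qL)^{m+1}}.
\end{equation}
In general, the same bound holds with $W^2$ in place of $W$.
\end{maintheorem}

The factor $W$ cannot be avoided.

\begin{maintheorem}\label{thm2}
Let $m\ge1$, $n\ge2$ and $R=\lceil m\log_2n\rceil$, and suppose that $n\ge8R$. Then there is a nondegenerate section $P$ of the $n$-cube by $m$ hyperplanes with
\[
h(P)\le 3R\,(2m/n)^m.
\]
\end{maintheorem}

Thus, for fixed $m\ge1$ and large $n$, the minimum over nondegenerate sections of the cube satisfies
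\[
\frac{c_m}{n^m(\log n)^{m+1}}\le\min_P h(P)\le\frac{C_m\log n}{n^m}.
\]

Let $D=N-n-m$ if $P$ is nondegenerate, and $D=N^{m+1}$ otherwise. We will see that no vertex has more than $D$ neighbors. The {\it pivot walk} moves to each neighbor of the current vertex with probability $1/(2D)$, and otherwise stays in place. Its stationary law is uniform on $V$.

\begin{maintheorem}\label{thm3}
There is an absolute constant $C$ such that the following hold for every polytope \eqref{P} with at least two vertices.
\begin{enumerate}
\item For $0<\eps<1$ and any starting vertex, the pivot walk is within $\eps$ of uniform, in total variation, after $N^{C(m+1)}\log(2/\eps)$ steps. If $P$ is nondegenerate and $m,q,\eps$ are fixed, then $O(n^{2m+3}\log^{2m+2}n)$ steps suffice.
\item Let a set contain a fraction $F>0$ of the vertices. From any starting vertex, the expected time to hit it is at most $N^{C(m+1)}/F$. From a uniform starting vertex, the probability of hitting it within $t$ steps is at most $(t+1)F$.
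\end{enumerate}
For fixed $m$ and rational data, the walk can be run in polynomial time per step, and $|V|$ admits a fully polynomial randomized approximation scheme.
\end{maintheorem}

\begin{remark}
(i) Apply part 2 to \eqref{PX}. Whenever $F_n>0$, the quantity $1/F_n$ is, up to a polynomial factor, the time that random pivoting from a uniform start needs to reach one of the vertices counted by $F_n$. This holds for every instance. It says nothing about other algorithms.

(ii) A transportation polytope with $k$ sources and $n\ge k$ destinations has one block of size $k$ for each destination, and $m=k-1$. Its pivot walk therefore mixes in time $n^{O(k)}$.

(iii) For fixed $m$, the walk on the polytope of Theorem~\ref{thm2} needs at least a constant times $n^{m+1}/\log n$ steps to mix. This follows from the bottleneck bound $t_{\rm mix}\ge D/(2h)$, see \cite[Chapter 7]{LP}. So the exponent in part 1 must grow linearly with $m$.
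\end{remark}

Next we describe the size and the diameter of the graph. Let $H(x)=-\sum_ax_a\log x_a$ and $H^*=\max_{x\in P}H(x)$.

\begin{maintheorem}\label{thm4}
Let $P$ be any polytope \eqref{P}.
\begin{enumerate}
\item We have $\dfrac{e^{H^*}}{2W(2qL)^m}\le|V|\le We^{H^*}$. If $P$ is nondegenerate, the factor $W$ on the left can be omitted.
\item The graph of $P$ has diameter at most $(n+m)f^{2+\log_2f}$, where $f=10m+4$.
\end{enumerate}
\end{maintheorem}

\begin{remark}
By convex duality, part 1 shows that every nonempty polytope \eqref{PX} satisfies
\[
\log|V|=\inf_{\xi,\eta}\Big[s\eta+\sum_j\log\big(2\cosh(\xi X_j+\eta)\big)\Big]+O(\log n).
\]
So the saddle point count of basis solutions in \cite[Theorem 8.1]{BCMP} has a deterministic form, valid for all weights and biases.
\end{remark}

Our last theorem shows that random instances are far from the worst case.

\begin{maintheorem}\label{thm5}
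Let $X_1,\dots,X_n$ be i.i.d.~uniform on $\{1,\dots,M\}$, with $n^2=o(M)$. Let $s/n\to b$, where $0\le b<\sqrt2-1$. Then there is a constant $c(b)>0$ such that w.h.p.
\[
h\big(P(\mathbf X,s)\big)\ge c(b).
\]
\end{maintheorem}

The constant does not depend on $M$. In particular, no bottleneck appears in the graph of basis solutions as one passes from the perfect phase to the hard phase.

\section{Preliminaries and Outline of Proof Strategy}\label{sec:prelim}

\subsection{Faces and Patterns}

A {\it basis} is a set of $n+m$ indices whose columns, in the full system of equations, are linearly independent. Every basis meets every block. The {\it support} of a face is the set of coordinates that do not vanish identically on it, and it determines the face. A block is {\it split} in a face if it contains at least two elements of the support.

The support of a vertex has between $n$ and $n+m$ elements, and that of an edge has between $n+1$ and $n+m+1$. Hence a vertex has at most $m$ split blocks, and an edge has at most $m+1$. An edge at a given vertex is specified by at most $m+1$ additional indices, so all degrees are at most $N^{m+1}$.

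Suppose that $P$ is nondegenerate. Then the support of each vertex is a basis. Any set of zero coordinates of a vertex can be made slightly positive by adjusting the basic ones. So $P$ contains a strictly positive point, every degree equals $N-n-m$, and every edge has support of size $n+m+1$.

The {\it pattern} of a vertex is the part of its support that lies in its split blocks. In each split block, pair the first element of the support with each of the others. For nondegenerate $P$ this gives $m$ distinct pairs, which determine the pattern. Therefore {\it there are at most $W$ patterns}. A vertex is determined by its pattern together with one index $\alpha_i\in I_i$ for each unsplit block.

For a face $G$, let $C_G$ be the cone of cost vectors $c\in\R^I$ such that every point of $G$ maximizes $c\cdot x$ over $P$. By complementary slackness, $c\in C_G$ iff there are $y\in\R^m$ and $z\in\R^n$ with
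\begin{equation}\label{CS}
c_a+(A^Ty)_a\le z_i\quad(a\in I_i),\qquad\text{with equality for }a\in\supp G.
\end{equation}

\subsection{Removing Degeneracy}

\begin{lemma}\label{pert}
There are vectors $\beta'$ arbitrarily close to $\beta$ such that $P'=\{x\in\Delta:Ax=\beta'\}$ is nonempty and nondegenerate, the maximum of $H$ on $P'$ is arbitrarily close to $H^*$, and the vertex set $V'$ satisfies $|V'|/W\le|V|\le|V'|$. If $|V|\ge2$, then also
\[
h(P)\ge h(P')/W.
\]
If every edge of $P$ has support of size $n+m+1$, then $h(P)\ge h(P')$.
\end{lemma}

\noindent{\bf Proof.} Take $\beta'=(1-\eps)\beta+\eps Ax^\circ$ with $x^\circ\in\Delta$. The set $A\Delta$ has nonempty interior. So $x^\circ$ can be chosen such that $\beta'$ avoids the images of all faces of $\Delta$ of dimension less than $m$, and then $P'$ is nondegenerate. We have $P'\supset(1-\eps)P+\eps x^\circ$, and as $\eps\to0$ all limit points of $P'$ lie in $P$. Hence the maximum entropies converge.

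For small $\eps$, a basis that is infeasible for $\beta$ is also infeasible for $\beta'$. So the basis of a vertex $u'\in V'$ defines a vertex $\psi(u')\in V$. The map $\psi$ is onto. Indeed, let $c$ be maximized over $P$ only at $v$, and let $u'$ maximize $c$ over $P'$. Since $\supp\psi(u')\subset\supp u'$, condition \eqref{CS} shows that $\psi(u')$ maximizes $c$ over $P$, so that $\psi(u')=v$. At most $\binom{N-n}m\le W$ bases contain $\supp v$, which gives the bounds on $|V|$.

Now let $e'$ be an edge of $P'$. The points of $P$ supported in $\supp e'$ form a face of dimension at most one. So $\psi$ sends the ends of $e'$ either to one vertex, or to the ends of an edge $e$ with $\supp e\subset\supp e'$. A given $e$ arises from at most $\binom{N-n-1}m\le W$ edges $e'$, and from at most one if $|\supp e|=n+m+1$. Applying the definition of $h(P')$ to $\psi^{-1}(S)$ gives both bounds on $h(P)$. \qed

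\subsection{The Saddle Point}

Let $P$ be nondegenerate, and let $p$ be the point at which $H$ attains its maximum on $P$. Since $P$ contains a strictly positive point and $-x\log x$ has infinite slope at zero, all coordinates of $p$ are positive. By Lagrange's condition, the vector $\log p$ lies in the row space of the equations. Hence
\begin{equation}\label{flat}
\sum_ax_a\log p_a=-H^*\qquad\text{for every }x\in P.
\end{equation}
For \eqref{PX}, the point $p$ is the product law defined by the saddle point equations of \cite{BCMP}.

\subsection{Strategy}

Let $\gamma=(\gamma_a)_{a\in I}$ be independent Gumbel variables, $\pr(\gamma_a\le x)=\exp(-e^{-x})$. Almost surely $\gamma\cdot x$ is maximized at a single vertex $v(\gamma)$. We denote its law by $\nu$.

For each vertex $u$ we will choose a curve of cost vectors $\gamma+\varphi^u(\tau)$, $0<\tau\le1$, along which the optimum moves from $u$ to $v(\gamma)$. The curve imitates the process that resamples each block from $p$ with probability $\tau$. That process is reversible with respect to the product law $p$, and \eqref{flat} says that this law is constant on $P$. This suggests that the curves of all vertices with a given pattern put a bounded load on each edge. We prove this up to logarithmic factors, and then sum over the $W$ patterns.

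\section{Integral Representations}\label{sec:int}

In this section $P$ is nondegenerate. Let $g$ be the density of $\gamma$. Let $\mathcal E$ be the event that $|\gamma_a-\gamma_{a'}|\le L$ whenever $a$ and $a'$ lie in the same block. The difference of two independent Gumbel variables is logistic, so
\begin{equation}\label{trunc}
\pr(\mathcal E^c)\le\frac{nq^2}2\cdot2e^{-L}=\frac14.
\end{equation}

Fix $\varphi\in\R^I$. For $y\in\R^m$ and $a\in I_i$, put
\[
\lambda_a=\exp\big(\varphi_a+(A^Ty)_a\big),\qquad Z_i=\sum_{a'\in I_i}\lambda_{a'},\qquad \pi_a(y)=\lambda_a/Z_i.
\]
For a set $U\subset I$ that meets every block, put $t_i=|U\cap I_i|$ and
\[
\Theta_U(y)=\prod_{i=1}^n(t_i-1)!\ \prod_{a\in U}\pi_a(y).
\]

\begin{lemma}\label{cancel}
For all $w,r\in P$ and $y\in\R^m$,
\begin{equation}\label{ident}
\prod_a\pi_a(y)^{w_a}=\exp\Big(\varphi\cdot(w-r)-H(r)-\sum_ar_a\log\frac{r_a}{\pi_a(y)}\Big).
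\end{equation}
If $U\supset\supp w$, then
\begin{equation}\label{Theta}
\Theta_U(y)\le q^{|U|-n}\exp\big(\varphi\cdot(w-r)-H(r)\big).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} The vector $\log\pi(y)-\varphi$ lies in the row space of the equations, so it is orthogonal to $w-r$. Thus $w\cdot\log\pi=\varphi\cdot(w-r)+r\cdot\log\pi$, which is \eqref{ident}. The last sum in \eqref{ident} is a sum of relative entropies, and so is nonnegative. To get \eqref{Theta}, use $\pi_a\le\pi_a^{w_a}$ and $(t_i-1)!\le q^{t_i-1}$. \qed

Given a basis $B$, choose an index $a_i\in B\cap I_i$ in each block. For each of the $m$ other indices $a\in B$, with $a\in I_i$, put
\[
\omega_a=\log(\lambda_{a_i}/\lambda_a).
\]
The map $y\mapsto\omega$ is an affine bijection of $\R^m$. Indeed, a nonzero $y$ in the kernel of its linear part would make $A^Ty$ constant on each $B\cap I_i$, and the rows of the system restricted to $B$ would be dependent. We regard $\Theta_U$ as a function of $\omega$.

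\begin{lemma}\label{rep}
(1) If $w$ is a vertex with support $B$, then
\[
\pr(\gamma+\varphi\in C_w)=\int_{\R^m}\Theta_B\,d\omega.
\]
(2) Let $e$ be an edge with support $U$ and direction $\delta$, and let $\delta_{a^*}\ne0$. Then $B=U\setminus\{a^*\}$ is a basis, and
\[
\frac{|\delta_{a^*}|}{\|\delta\|}\int_{C_e}g(c-\varphi)\,dS(c)=\int_{\R^m}\Theta_U\,d\omega,
\]
where $dS$ is surface measure on the hyperplane $\delta^\perp\supset C_e$.

(3) In both cases, if the left side is restricted to $\gamma=c-\varphi\in\mathcal E$, then it is at most the integral on the right taken over $[-L,L]^m$.
\end{lemma}

\noindent{\bf Proof.} In case (1), set $U=B$. In case (2), the columns indexed by $U$ have rank $n+m$, and $\delta$ is their only dependence. So $B$ is a basis. Moreover, $(|\delta_{a^*}|/\|\delta\|)\,dS$ is Lebesgue measure in the coordinates other than $a^*$. In both cases, then, we integrate over the variables $\gamma_a$ with $a\in B$ or $a\notin U$.

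The equalities in \eqref{CS} for $a\in B$ determine $y$ and $z$. They give
\[
\gamma_a-\gamma_{a_i}=\omega_a,\qquad \gamma_{a_i}=z_i-\log\lambda_{a_i}.
\]
Since $y$ depends on $\omega$ alone, the change of variables from $(\gamma_a)_{a\in B}$ to $(\omega,z)$ has Jacobian of absolute value one. Condition \eqref{CS} now says that $\gamma_a=z_i-\log\lambda_a$ for $a\in U\cap I_i$, and that $\gamma_a\le z_i-\log\lambda_a$ for $a\in I_i\setminus U$. For fixed $\omega$ the integral factors over the blocks, and block $i$ contributes
\[
\int_{-\infty}^\infty\Big(\prod_{a\in U\cap I_i}\lambda_ae^{-z}\Big)\exp(-Z_ie^{-z})\,dz=(t_i-1)!\prod_{a\in U\cap I_i}\pi_a.
\]
This proves (1) and (2). Statement (3) follows because $|\omega_a|\le L$ on $\mathcal E$. \qed

For an edge $e$, let $Q_e$ be the part of its support that lies in its split blocks. Then $|Q_e|\le2(m+1)$, and the direction of $e$ is supported in $Q_e$.

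\begin{lemma}\label{cross}
Let $\varphi:(0,1]\to\R^I$ be continuously differentiable, and let $r:(0,1]\to P$ be continuous. For every edge $e$ and every point $w\in e$,
\begin{multline*}
\pr\big(\mathcal E\text{ holds and }\gamma+\varphi(\tau)\in C_e\text{ for some }\tau\big)\\
\le q^{m+1}(2L)^m\int_0^1\sum_{a\in Q_e}|\varphi_a'(\tau)|\,\exp\Big(\varphi(\tau)\cdot\big(w-r(\tau)\big)-H\big(r(\tau)\big)\Big)\,d\tau.
\end{multline*}
\end{lemma}

\noindent{\bf Proof.} On this event, $\gamma$ lies in the image of $C_e\times(0,1]$ under the map $(c,\tau)\mapsto c-\varphi(\tau)$. The Jacobian of this map is
\[
\frac{|\delta\cdot\varphi'(\tau)|}{\|\delta\|}\le\sum_{a\in Q_e}|\varphi_a'(\tau)|\frac{|\delta_a|}{\|\delta\|}.
\]
Apply the area formula. Then bound each term with $\delta_a\ne0$ by Lemma~\ref{rep}(3) and \eqref{Theta}, with $|U|-n=m+1$. \qed

\section{Expansion and the Number of Vertices}\label{sec:exp}

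\subsection{The Load on an Edge}

Let $P$ be nondegenerate. For a vertex $u$ and $0<\tau\le1$, define
\begin{equation}\label{curve}
r^u(\tau)=(1-\tau)u+\tau p,\qquad
\varphi^u_a(\tau)=\begin{cases}\log p_a&\text{if $a$ is in the pattern of $u$},\\ \log r^u_a(\tau)&\text{otherwise}.\end{cases}
\end{equation}
Note that $r^u(\tau)\in P$. Let $\mathcal C(u,e)$ be the event that $\mathcal E$ holds and $\gamma+\varphi^u(\tau)\in C_e$ for some $\tau$.

\begin{lemma}\label{load}
For every edge $e$,
\[
\sum_{u\in V}\pr\big(\mathcal C(u,e)\big)\le W(6qL)^{m+1}.
\]
\end{lemma}

\noindent{\bf Proof.} Fix $w\in e$, and fix a pattern. It suffices to bound the sum over the vertices with this pattern by $(6qL)^{m+1}$. Let $J$ be the set of blocks that the pattern does not meet, so that such a vertex is determined by $(\alpha_i)_{i\in J}$. At most $m$ blocks lie outside $J$. Let $J_0\subset J$ consist of the blocks that are also unsplit in $e$.

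Call $u$ {\it close} if $\alpha_i\in\supp e$ for all $i\in J_0$. Since $|J\setminus J_0|\le m+1$, there are at most $q^{m+1}$ close vertices. For these we bound the probability by one.

For the other vertices we use Lemma~\ref{cross} with $\varphi=\varphi^u$ and $r=r^u$. By \eqref{flat}, $(u-w)\cdot\log p=0$. Adding this to the exponent, we obtain
\[
\exp\big(\varphi\cdot(w-r)-H(r)\big)=\prod_{i=1}^n\Phi_i,
\]
where
\[
\log\Phi_i=\sum_{a\in I_i}\big[\varphi_a(w_a-r_a)+r_a\log r_a+(u_a-w_a)\log p_a\big].
\]

First let $i\in J$, and write $\alpha=\alpha_i$. Here $\varphi_a=\log r_a$ throughout the block. The inequality between weighted geometric and arithmetic means gives
\begin{equation}\label{reverse}
\Phi_i=p_\alpha\prod_{a\in I_i}\Big(\frac{r_a}{p_a}\Big)^{w_a}\le p_\alpha\sum_{a\in I_i}\frac{w_ar_a}{p_a}=(1-\tau)w_\alpha+\tau p_\alpha=:\mu_i(\alpha).
\end{equation}
The function $\mu_i$ is a probability distribution on $I_i$, and it does not depend on $u$.

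Next let $i\notin J$. Put $T=I_i\setminus\supp u$, and let $H_i$ denote the entropy of block $i$. In this block $\varphi_a=\log p_a+\log\tau$ on $T$, and $\varphi_a=\log p_a$ elsewhere. Also $r_a=\tau p_a$ on $T$. Hence
\begin{align*}
\log\Phi_i&=\tau\sum_{a\in I_i}(u_a-p_a)\log p_a+(\log\tau)\sum_{a\in T}(w_a-\tau p_a)-H_i(r)\\
&\le\tau H_i(p)+\tau\log(1/\tau)-H_i(r).
\end{align*}
By concavity, $H_i(r)\ge\tau H_i(p)$. So
\begin{equation}\label{split}
\Phi_i\le e^{1/e}<3/2.
\end{equation}

Now fix $a\in Q_e$, and let $j$ be its block. Then $j\notin J_0$. We have $|\varphi_a'|\le1/\tau$, except when $j\in J$ and $\alpha_j=a$. In that case
\[
\mu_j(a)\,|\varphi_a'|\le\frac{(1-\tau)w_a+\tau p_a}{1-\tau+\tau p_a}\le1.
\]
Thus, if the $\alpha_i$ are drawn independently from the laws $\mu_i$, the mean of $|\varphi_a'|$ is at most $1/\tau+1\le2/\tau$. For $i\in J_0$, the event $\alpha_i\notin\supp e$ has probability at most $\tau$. So the probability that this happens for some $i\in J_0$ is at most $\min\{1,n\tau\}$, and this event does not involve block $j$.

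We use \eqref{reverse} and \eqref{split}, and then extend the sum to all choices of $(\alpha_i)_{i\in J}$ that are not close, whether or not they give vertices. This yields
\[
\sum_{u\text{ not close}}|\varphi_a'|\prod_i\Phi_i\le\Big(\frac32\Big)^m\frac2\tau\min\{1,n\tau\}.
\]
Finally, $\int_0^1\min\{1,n\tau\}\,d\tau/\tau=1+\log n\le L$. Summing over $a\in Q_e$, we find that the pattern contributes at most
\[
q^{m+1}\big[1+4(m+1)(3L)^mL\big]\le(6qL)^{m+1},
\]
where we used $m+1\le2^m$ and $L\ge1$. \qed

\subsection{From Load to Expansion}

\noindent{\bf Proof of Theorem~\ref{thm1}.} By Lemma~\ref{pert}, it suffices to treat nondegenerate $P$. Let $S$ be a nonempty proper subset of $V$. Passing to the complement if necessary, assume that $\nu(S)\le1/2$. Fix $u\in S$.

The cost vectors whose optimal face has dimension at least two lie in finitely many subspaces of codimension at least two. The translates of such a subspace along a smooth curve cover a null set. So, almost surely, the optimal face of $\gamma+\varphi^u(\tau)$ is a vertex or an edge for every $\tau\in(0,1]$.

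As $\tau\to0$, the coordinates of $\varphi^u(\tau)$ stay bounded on $\supp u$ and tend to $-\infty$ off it. Every other vertex has a positive coordinate outside $\supp u$. So $u$ is the only optimum for small $\tau$. At $\tau=1$ we have $\varphi^u=\log p$, and by \eqref{flat} the only optimum is $v(\gamma)$.

Suppose that $v(\gamma)\notin S$. By continuity, there is a $\tau$ at which the maxima of the objective over $S$ and over $V\setminus S$ agree. The optimal face is then an edge of $\partial S$. With \eqref{trunc}, this gives
\[
\sum_{e\in\partial S}\pr\big(\mathcal C(u,e)\big)\ge\pr\big(\mathcal E,\ v(\gamma)\notin S\big)\ge\frac14.
\]
Summing over $u\in S$ and applying Lemma~\ref{load}, we get $|S|/4\le|\partial S|\,W(6qL)^{m+1}$. \qed

\noindent{\bf Proof of Theorem~\ref{thm4}, part 1.} Again Lemma~\ref{pert} reduces the claim to nondegenerate $P$. Fix a pattern, and let $J$ be as above. By \eqref{flat}, every vertex with this pattern satisfies $\prod_{i\in J}p_{\alpha_i}\ge e^{-H^*}$. These products sum to at most one, so $|V|\le We^{H^*}$.

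For the lower bound, apply Lemma~\ref{rep} and \eqref{Theta} with $\varphi=0$ and $r=p$. For every vertex $w$ we get
\[
\pr\big(\mathcal E,\ v(\gamma)=w\big)\le(2qL)^me^{-H^*}.
\]
By \eqref{trunc}, these probabilities sum to at least $3/4$. \qed

\section{A Section with a Bottleneck}\label{sec:neck}

The example uses a jump in the number of vertices. The section $x_1+\dots+x_K=t$ of the cube $[0,1]^K$ has $K$ vertices if $t$ is slightly below one, and $K(K-1)$ vertices if $t$ is slightly above one. We make $m$ such sections jump together.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm2}.} Let $K=\lfloor(n-2R)/m\rfloor$. Since $m\le R\le n/8$, we have $K-1\ge n/(2m)$. Divide the coordinates of $[0,1]^n$ into groups $G_1,\dots,G_m$ of size $K$ and a remaining group $G_0$. Then $2R\le|G_0|\le3R$. Put $\rho(x)=\sum_{j\in G_0}x_j$, and define $P$ by
\[
\sum_{j\in G_i}x_j+\frac{\rho(x)}R=1+\eps_i,\qquad 1\le i\le m.
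\]
Here the $\eps_i\in(0,1/(2R))$ are generic, so that $P$ is nondegenerate. Let $S$ be the set of vertices with $\rho<1/2$.

On the slice $P\cap\{\rho=1/2\}$, the sum over each of the $m+1$ groups is a constant in $(0,1)$. So the slice is a product of simplices, with $|G_0|K^m$ vertices. Each of these has $m+1$ fractional coordinates, and so is not a vertex of $P$. They are therefore exactly the points where edges of $P$ cross the slice, and
\[
|\partial S|=|G_0|K^m\le3RK^m.
\]

Both sides of the cut are large. Set the coordinates in $G_0$ to zero. In each $G_i$, set one coordinate to $1$, another to $\eps_i$, and the rest to zero. This gives $K^m(K-1)^m$ vertices in $S$.

Alternatively, set $R$ coordinates of $G_0$ to one, one coordinate of each $G_i$ to $\eps_i$, and all others to zero. This gives at least $\binom{2R}RK^m\ge2^RK^m\ge K^{2m}$ vertices outside $S$. Hence
\[
h(P)\le\frac{3R}{(K-1)^m}\le3R\,(2m/n)^m.
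\]
\qed

\section{Moving by Pivots}\label{sec:walk}

\subsection{Sampling and Counting}

We use the conductance bound of Sinclair and Jerrum \cite{SJ}. A lazy reversible chain with conductance $\phi$ has spectral gap at least $\phi^2/2$. So, from any start, it is within $\eps$ of its stationary law after $2\phi^{-2}\log(1/(\eps\pi_{\min}))$ steps, where $\pi_{\min}$ is the smallest stationary probability.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm3}.} The pivot walk has conductance $h(P)/(2D)$, and $|V|\le2^N$. So
\[
8D^2h(P)^{-2}\big(N+\log(1/\eps)\big)
\]
steps suffice. Part 1 now follows from Theorem~\ref{thm1}, since $W\le N^{3m}$.

For part 2, take $\eps=F/2\ge2^{-N-1}$. Each run of the resulting length ends in the given set with probability at least $F/2$, wherever it starts. This bounds the expected hitting time. The other bound is a union bound for the stationary walk.

Now let $m$ be fixed. To list the neighbors of $u$, add each set of at most $m+1$ indices to $\supp u$, and test by linear programming whether the resulting face is an edge. This takes polynomial time, so vertices can be sampled almost uniformly in polynomial time.

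To count them, we use the reduction of Jerrum, Valiant and Vazirani \cite{JVV}. Delete the variables that vanish identically on $P$. Unless $P$ is a point, every vertex has a zero among the remaining coordinates. So some face $\{x_a=0\}$ contains at least a fraction $1/N$ of the vertices. By sampling we find, with high probability, such a face whose fraction is at least $1/(2N)$, and we estimate this fraction with relative error $\eps/(4N)$. The face is again of the form \eqref{P}, with fewer variables and at most $m$ equations besides those of the blocks. After at most $N$ rounds we reach a point. The product of the estimated fractions then approximates $1/|V|$. \qed

The theorem on vertices also controls the walk on integer knapsack solutions.

\begin{corollary}
Let $A$ be a nonnegative $m\times n$ matrix, $m\ge1$, and let $\beta\ge0$. The lazy single-flip walk on $\Omega=\{x\in\{0,1\}^n:Ax\le\beta\}$ mixes in time $(n+m)^{O(m)}$.
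\end{corollary}

\noindent{\bf Proof.} We may assume $|\Omega|\ge2$. With slack variables, $P=\{x\in[0,1]^n:Ax\le\beta\}$ is a section of the $(n+m)$-cube by $m$ hyperplanes. Rounding down maps its vertices onto $\Omega$.

For an edge $uv$ of $P$, let $Q$ be the set of original coordinates that are fractional in its interior, so that $|Q|\le m+1$. Join $\lfloor u\rfloor$ to $\lfloor v\rfloor$ by flipping down to their coordinatewise minimum and then up. This path stays in $\Omega$ and changes only coordinates in $Q$.

Any point of the path, together with $Q$ and the status of each slack variable, determines the edge $uv$. So each edge of $\Omega$ lies on at most $3^m(n+1)^{m+1}$ paths. Pulling a cut of $\Omega$ back to $P$, we see that $\Omega$ has expansion at least $h(P)/(3^m(n+1)^{m+1})$. Now apply Theorem~\ref{thm1} and the conductance bound. \qed

\subsection{The Diameter}

Kalai and Kleitman \cite{KK} proved that a polytope of dimension $d$ with $f$ facets has diameter at most $f^{2+\log_2d}$. We apply this only to faces with $O(m+1)$ facets.

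\medskip
\noindent{\bf Proof of Theorem~\ref{thm4}, part 2.} Let $u\ne v$ be vertices, so that $\supp u\setminus\supp v$ is nonempty. We find a vertex $u'$ within distance $f^{2+\log_2f}$ of $u$ such that
\begin{equation}\label{progress}
\supp u'\setminus\supp v\subsetneq\supp u\setminus\supp v.
\end{equation}
At most $n+m$ repetitions of this step lead to $v$.

Call a block special if it is split in $u$ or in $v$. There are at most $2m$ special blocks, and they contain at most $6m$ elements of $\supp u\cup\supp v$. Let $O$ be the set of other blocks in which $u$ and $v$ differ. Write $v-u=\delta_0+\sum_{i\in O}\delta_i$, with $\delta_0$ supported in the special blocks and $\delta_i$ in block $i$.

If $O$ is empty, put $x=v$. Otherwise consider the cone
\[
\mathcal K=\Big\{t\in[0,\infty)^{O\cup\{0\}}:\ \sum_it_iA\delta_i=0\Big\},
\]
which contains the all-ones vector $\mathbf 1$. Each extreme ray of $\mathcal K$ has at most $m+1$ nonzero entries. Take $t$ on an extreme ray, with largest entry one. If $t_i<1$ for all $i\in O$, then $\mathbf 1-t$ is a nonzero element of $\mathcal K$ supported in $O$. In that case, move $t$ along an extreme ray supported in $O$ until an entry in $O$ reaches one.

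In either case we obtain $t\in\mathcal K$ with entries in $[0,1]$, at most $2m+2$ of them nonzero, and with $t_i=1$ for some $i\in O$. Put $x=u+\sum_it_i\delta_i$.

The point $x$ lies in $P$, is supported in $\supp u\cup\supp v$, and vanishes at an element of $\supp u\setminus\supp v$. So any vertex $u'$ of the smallest face containing $x$ satisfies \eqref{progress}. On the smallest face containing both $u$ and $x$, at most $6m+2(2m+2)=f$ coordinates vary. This face has at most $f$ facets and dimension at most $f$, and it contains $u$ and $u'$. \qed

\section{The Random Partitioning Problem}\label{sec:random}

For random weights, the law $\nu$ is comparable to the uniform law on most vertices. We can therefore replace the curves \eqref{curve} by an isoperimetric inequality.

We use a theorem of Bobkov and Houdr\'e \cite{BHo}. Suppose that a law on $\R$ has distribution function $G$ and density at least $\theta\min\{G,1-G\}$. Then, under any finite product of copies of this law, every Borel set of measure $t$ has Euclidean boundary measure at least $\theta\min\{t,1-t\}/(2\sqrt6)$. The Gumbel density is $G\log(1/G)$, so we may take $\theta=1/2$.

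The boundary of $\bigcup_{w\in S}C_w$ is covered by the cones $C_e$ with $e\in\partial S$. Hence, whenever $\nu(S)\le1/2$,
\begin{equation}\label{iso}
\nu(S)\le4\sqrt6\sum_{e\in\partial S}\int_{C_e}g\,dS.
\end{equation}

\noindent{\bf Proof of Theorem~\ref{thm5}.} Below, $c$ and $C$ are positive constants that depend only on $b$. Put $x_j=X_j/M$. W.h.p.~the $x_j$ are distinct, and their empirical distribution function is uniformly close to that of the uniform law on $[0,1]$. We work on this event.

Any two of the columns $(x_j,1)$ are independent, so every edge has three fractional coordinates. By the last statement of Lemma~\ref{pert}, we may perturb the right hand side by an arbitrarily small amount and assume that the polytope is nondegenerate.

The convex functions
\[
\frac sn\,\eta+\frac1n\sum_j\log\big(2\cosh(\zeta x_j+\eta)\big)
\]
converge in probability, locally uniformly, to $b\eta+\int_0^1\log(2\cosh(\zeta x+\eta))\,dx$. For $b<b_c$ this strictly convex limit attains its minimum \cite[Theorem 4.1]{BCMP}. So w.h.p.~the random functions have bounded minimizers $(\zeta_n,\eta_n)$, and this remains true after the small perturbation. The stationarity conditions say that
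\[
p_{j,\pm}=\frac{e^{\mp(\zeta_nx_j+\eta_n)}}{2\cosh(\zeta_nx_j+\eta_n)}
\]
defines a point of the polytope. Since $\log p$ lies in the row space, this point maximizes the entropy. All its coordinates lie in $[c,1-c]$.

We apply Section~\ref{sec:int} with $\varphi=\log p$ and $r=p$. By \eqref{flat}, translation by $\varphi$ preserves all the cones $C_G$. By \eqref{ident},
\[
\prod_a\pi_a(y)^{w_a}=e^{-H^*-\Psi(y)},\qquad \Psi(y)=\sum_j\Psi_j(y_1x_j+y_2),
\]
where $\Psi_j$ is the logarithmic moment generating function of the centered $\pm1$ variable with probabilities $p_{j,\pm}$. We have $c\min\{t^2,|t|\}\le\Psi_j(t)\le t^2/2$.

For every $y$, the inequality $|y_1x+y_2|\ge c\|y\|$ holds throughout at least one of the intervals $[0,1/4]$ and $[3/4,1]$. Each of them contains at least $n/5$ of the $x_j$. Therefore
\begin{equation}\label{Psi}
cn\min\{\|y\|^2,\|y\|\}\le\Psi(y)\le n\|y\|^2.
\end{equation}

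For a basis with split blocks $i,j$, we have $d\omega=4|x_i-x_j|\,dy$. Apply Lemma~\ref{rep}(2), taking for $a^*$ the coordinate of $\delta$ with the largest absolute value. Since $\delta$ has at most six nonzero coordinates, \eqref{Psi} gives
\begin{equation}\label{edge}
\int_{C_e}g\,dS\le Ce^{-H^*}\int_{\R^2}e^{-\Psi(y)}\,dy\le\frac{Ce^{-H^*}}n.
\end{equation}
Now let $w$ be a vertex with split blocks $i,j$. For $\|y\|\le n^{-1/2}$ we have $\Psi(y)\le1$ and all $\pi_a(y)\ge c$. So $\Theta_B(y)\ge ce^{-H^*}$ there, and Lemma~\ref{rep}(1) gives
\begin{equation}\label{vertex}
\nu(w)\ge\frac{c\,|x_i-x_j|\,e^{-H^*}}n.
\end{equation}

Call $w$ {\it good} if $|x_i-x_j|\ge1/10$, and {\it bad} otherwise. Let $\nu(S)\le1/2$. By \eqref{iso}, \eqref{edge} and \eqref{vertex}, the good vertices of $S$ satisfy
\[
|S_{\rm good}|\le C|\partial S|.
\]

It remains to count the bad vertices. Let $w$ be bad, with split blocks $i,j$. At least $n/2$ indices $k$ have $x_k$ at distance at least $1/10$ from both $x_i$ and $x_j$. Along the edge that frees $\sigma_k$, the triple $(\sigma_i,\sigma_j,\sigma_k)$ moves parallel to
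\[
(x_j-x_k,\ x_k-x_i,\ x_i-x_j).
\]
So $\sigma_k$ moves strictly less than $\sigma_i$, and cannot reach its opposite bound. The other end of the edge thus has split blocks $\{i,k\}$ or $\{j,k\}$, and it is good.

Hence every bad vertex has at least $n/2$ good neighbors. All degrees are at most $n$, so
\[
\frac n2\,|S_{\rm bad}|\le|\partial S|+n\,|S_{\rm good}|.
\]
It follows that $|S|\le C|\partial S|$. One side of every cut has $\nu$-measure at most $1/2$, so the theorem follows. \qed

\section{Open Problems}\label{sec:open}

For nondegenerate sections of the cube we have found the exponent of the worst expansion, but not that of the worst mixing time. The latter lies between $m+1$ and $2m+3$. The factor two comes from the conductance bound, which we use because we do not control the lengths of our paths. For degenerate sections, the exponent of the worst expansion lies between $m$ and $2m$.

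The example of Section~\ref{sec:neck} uses variables that enter all $m$ equations at once, and a transportation polytope has no such variables. It therefore leaves open whether transportation polytopes mix in time polynomial in both $k$ and $n$.

Finally, consider the hard phase of \cite{BCMP}, with $s\equiv n\pmod 2$. There, w.h.p., no vertex of \eqref{PX} is integral, and parity excludes a single fractional coordinate. So the polytope is nondegenerate, and Theorem~\ref{thm5} gives mixing time $O(n^3)$. We expect the true order to be $n\log n$, as for the cube itself.

\end{document}
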